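# How Many Records Must Be Deleted to Reduce Differential Training Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential training privacy (DTP) measures how much a classifier changes when one training record is left out. An owner whose classifier scores badly can delete the offending records and retrain. Experiments show, however, that this exposes records that were safe before, so it is unclear whether a large safe subset exists at all.

We bound the number of deletions needed for penalized maximum likelihood learners, convex or not. If $n$ records take $P$ distinct values and the training objective is $O(n)$, then $O(P+\sqrt{nP/\gamma})$ deletions leave no record that changes its own log-loss by more than $\gamma$. Polynomially many retrainings find these deletions, and the bound is optimal even for logistic regression. For binary classifiers with arbitrary features and probabilities bounded away from zero, we prove a dichotomy for pointwise DTP: either a number of deletions independent of $n$ always suffices, or some instances require deleting every record. For regularized logistic regression in fixed dimension, deleting a vanishing fraction of any dataset meets any DTP target.

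## 1 Introduction

Before publishing a classifier, a data owner can audit it by retraining without each record in turn. Long, Bindschaedler, and Gunter [1] formalized this audit as differential training privacy. They found that its pointwise version predicts the success of membership attacks, and they advised against publishing classifiers with DTP above 1.

They also tried to repair a failing classifier by deleting records. On census data, the first deletion lowered DTP from 3.09 to 0.65, and the second raised it to about 3 again. Carlini et al. [2] later observed a related *privacy onion effect* in neural networks: removing the most vulnerable records makes others vulnerable.

These experiments follow particular deletion orders. We ask about the best possible choice of deletions. The difficulty is that a safe subset must pass the audit for all of its records simultaneously, and this property is preserved neither by adding records nor by removing them.

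***Contributions.*** We show that repeatedly deleting the riskiest record can consume a whole dataset when one deletion would suffice. We replace this rule with a search that assigns prices to records and can restore records it has deleted. The table lists the resulting worst-case bounds. The *gap* of a record is the true-label part of its pointwise DTP (PDTP).

| Setting | Target | Deletions |
|---|---|---|
| Any model class, $P$ distinct records, objective $O(n)$ | gap $\le\gamma$ | $O(P+\sqrt{nP/\gamma})$, optimal |
| Logistic regression, $P$ distinct records, fixed penalty weight below $1/8$ | DTP $\le1$ | $\Theta(\sqrt{nP})$ |
| Bounded confidence, totally bounded class | PDTP $\le\epsilon$ | independent of $n$, polynomial in eluder dimension |
| Bounded confidence, any other class | PDTP $\le\epsilon$, small $\epsilon$ | $n$ |
| Logistic regression, arbitrary records, fixed dimension $d$ | DTP $\le\epsilon$ | $O(n^{1-c_d})$ with $c_d>0$ |

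## 2 Problem Statement

The owner holds a training set $T$ of $n$ records $t=(\mathbf x^{(t)},y^{(t)})$. Repeated records count separately. A model $h$ in a class $\mathcal H$ has finite loss $\ell_t(h)=-\ln p_h(y^{(t)}\mid\mathbf x^{(t)})\ge0$. Given a penalty $\mathrm{pen}:\mathcal H\to[0,\infty]$, the learner returns a minimizer $\mathcal A(S)$ of

$$F_S(h)=\mathrm{pen}(h)+\sum_{t\in S}\ell_t(h).$$

We assume that the minimum $L(S)$ is finite and attained. Ties are broken by any fixed rule on multisets.

Our questions are: *How many records must be deleted before every remaining record passes the audit? Which records should they be? When is their number independent of $n$?*

***Notations.*** The distance $\mathrm{dist}(h,g)$ is the supremum of $|\ln p_h(y\mid\mathbf x)-\ln p_g(y\mid\mathbf x)|$ over all $\mathbf x$ and $y$. Following [1],

$$\mathrm{DTP}_S(t)=\mathrm{dist}\big(\mathcal A(S),\mathcal A(S\setminus t)\big),$$

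and $\mathrm{PDTP}_S(t)$ is the same supremum restricted to $\mathbf x=\mathbf x^{(t)}$. We also write

$$\mathrm{gap}_S(t)=\ell_t(\mathcal A(S\setminus t))-\ell_t(\mathcal A(S)).$$

This is the logarithm of the ratio used in [1] to define training stability.

Two kinds of binary classifiers will recur. A class has *bounded confidence* if all its probabilities lie in $[\eta,1-\eta]$ for some $\eta>0$. *Logistic regression* has $p_\theta(1\mid\mathbf x)=\sigma(\theta\cdot\mathbf x)$, where $\sigma(s)=1/(1+e^{-s})$ and $\|\mathbf x\|\le1$, with penalty $\frac\lambda2\|\theta\|^2$. Its trained parameter is $\theta_S$.

**Proposition 1.** *We have $0\le\mathrm{gap}_S(t)\le\mathrm{PDTP}_S(t)\le\mathrm{DTP}_S(t)$. Under bounded confidence, $\mathrm{PDTP}_S(t)\le\mathrm{gap}_S(t)/\eta$. For logistic regression,*

$$\mathrm{DTP}_S(t)\le\|\theta_S-\theta_{S\setminus t}\|\le\sqrt{\mathrm{gap}_S(t)/\lambda}.$$

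*Proof.* See Appendix A.

## 3 Choosing Records to Delete

### 3.1 Why Deleting the Riskiest Record Fails

Take two constant models $h_0,h_1$, where $h_y$ gives label $y$ probability $0.8$. Set $\mathrm{pen}(h_1)=0$ and $\mathrm{pen}(h_0)=0.1$. The learner returns $h_1$ exactly when label 1 is at least as frequent as label 0.

Start with equally many records of each label. Those labeled 1 have DTP $\ln4>1$, and the others have DTP 0. Deleting a risky record flips the model and exchanges the roles of the two labels. The alternation continues until the dataset is empty.

Deleting one record labeled 0 at the start would have given every remaining record DTP 0. Thus the right record to delete may carry no risk itself.

### 3.2 Pricing Records

Give each record $i$ of a set $T_0$ a price $\tau_i\in[0,\infty]$, payable if it is deleted. For $S\subseteq T_0$ and $g\in\mathcal H$, define

$$\Psi(S)=L(S)+\sum_{i\in T_0\setminus S}\tau_i,\qquad J(g)=\mathrm{pen}(g)+\sum_{i\in T_0}\min(\ell_i(g),\tau_i).$$

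> **Algorithm 1: Priced Search**
>
> **Input:** $T_0$, prices $\tau_i$, tolerance $\kappa>0$.
>
> 1. Set $S\leftarrow T_0$.
> 2. Train $\mathcal A(S)$ and $\mathcal A(S\setminus t)$ for every $t\in S$.
> 3. If one of these models $g$ has $J(g)<\Psi(S)-\kappa$, set $S\leftarrow\{i\in T_0:\ell_i(g)\le\tau_i\}$ and go to step 2.
> 4. Return $S$.

The following quantity measures how far the losses of $g$ lie on the wrong side of the prices:

$$C_S(g)=\sum_{i\in S}(\ell_i(g)-\tau_i)_+ +\sum_{i\in T_0\setminus S}(\tau_i-\ell_i(g))_+ .$$

**Lemma 2.** *Algorithm 1 makes at most $L(T_0)/\kappa$ updates. The records missing from its output $S$ have total price at most $L(T_0)$. Moreover,*

$$C_S(\mathcal A(S))\le\kappa,\qquad C_S(\mathcal A(S\setminus t))\le\mathrm{gap}_S(t)+\kappa\quad(t\in S).$$

*If $S$ is instead a global minimizer of $\Psi$, then $C_S(g)\le F_S(g)-L(S)$ for every $g\in\mathcal H$.*

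*Proof.* See Appendix A.

Each upper bound below chooses prices so that a large change in the model would push many losses across their prices. Lemma 2 then limits the change.

## 4 Categorical Data

The deletion experiment in [1] uses four discrete attributes and 1.6 million records, so the number of distinct records is far below $n$. In this regime we need no assumption on the model class. We split the copies of each record into pairs and give successive pairs increasing prices.

**Theorem 3.** *Suppose $T$ has $P$ distinct records, and let $\gamma>0$. With at most $(P+1)(1+5L(T)/\gamma)$ trainings, one can find $S\subseteq T$ such that $\mathrm{gap}_S(t)\le\gamma$ for all $t\in S$ and*

$$|T\setminus S|\le P+\sqrt{20P\,L(T)/\gamma}.$$

*If all losses are at most $B$, then also $|T\setminus S|\le P(1+10B/\gamma)$.*

*Proof.* See Appendix A.

For binary labels, $L(T)\le n\ln2$ whenever the fair-coin model has zero penalty. The resulting square-root dependence cannot be improved.

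**Theorem 4.** *Let $\lambda>0$, and let $d\ge1$ and $N\ge\max(\lambda,100/\lambda)$ be integers. There is a dataset in $\mathbb R^d$ with $P=2d$ distinct records and $dN\le n\le1.1dN$ such that the following holds for logistic regression. Every subset obtained by fewer than $\sqrt{\lambda nP}/30$ deletions contains a record with gap at least $1/(8\lambda)$.*

*Proof.* See Appendix A.

Taking $\lambda=1/(9\gamma)$ matches Theorem 3 in $n$, $P$, and $\gamma$ simultaneously, once $n/P$ exceeds a constant multiple of $\max(\gamma,1/\gamma)$.

For full DTP, apply Theorem 3 with $\gamma=\lambda$ and use Proposition 1. For every fixed $\lambda<1/8$, the worst-case cost of making logistic regression satisfy DTP $\le1$ is then $\Theta(\sqrt{nP})$ deletions. The cost can be of order $\sqrt n$ even with one feature and two distinct records.

## 5 Continuous Features

Theorem 3 says nothing when all records are distinct. The answer then depends on the model class.

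### 5.1 Classes with Bounded Confidence

Under bounded confidence, losses lie in $[0,B]$ with $B=\ln(1/\eta)$. We use the following notion of Russo and Van Roy [3] as a substitute for repeated records.

**Definition 5 (Eluder Dimension).** A record $t$ is *$\alpha$-independent* of a list $Z$ if some $h,g\in\mathcal H$ satisfy

$$\sum_{i\in Z}(\ell_i(h)-\ell_i(g))^2\le\alpha^2\quad\text{and}\quad|\ell_t(h)-\ell_t(g)|>\alpha.$$

Let $E(\alpha)$ be the supremum, over $\alpha'\ge\alpha$, of the lengths of sequences in which each record is $\alpha'$-independent of its predecessors. If this supremum is zero, set $E(\alpha)=1$.

**Theorem 6.** *Let $0<\gamma\le B$ and $\alpha=\gamma^2/(128B\,E(\gamma)^2)$, and suppose $E(\gamma)$ and $E(\alpha)$ are finite. For every penalty and every $T$, there is $S\subseteq T$ with all gaps at most $\gamma$ and*

$$|T\setminus S|=O\!\left(\frac{B^2}{\gamma^2}\,E(\alpha)^3\log\frac{2B\,E(\alpha)}{\gamma}\right).$$

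*The implied constant is absolute.*

*Proof.* See Appendix A.

For functions $\varphi(\theta\cdot z)$ with bounded $\theta,z\in\mathbb R^d$ and $\varphi'$ between two positive constants, $E(\alpha)=O(d\log(2/\alpha))$ for $\alpha\le1$ [3]. Hence $\tilde O(d^3/\epsilon^2)$ deletions give PDTP at most $\epsilon$ for logistic models whose parameter norm is bounded by a constant. This holds under arbitrary further constraints, including sparsity and quantization.

We can also say exactly when a bound independent of $n$ exists. Let $\mathrm{depth}_{\mathcal H}(n,\epsilon)$ be the least number of deletions that suffices, for every penalty and every $n$-record dataset, to leave all PDTP values at most $\epsilon$. Recall that a metric space is *totally bounded* if it has a finite net at every positive radius.

**Theorem 7.** *Let $\mathcal H$ have bounded confidence.*

1. *If $(\mathcal H,\mathrm{dist})$ is totally bounded, then $\sup_n\mathrm{depth}_{\mathcal H}(n,\epsilon)<\infty$ for every $\epsilon>0$.*
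2. *Otherwise, there is $\epsilon>0$ such that $\mathrm{depth}_{\mathcal H}(n,\epsilon)=n$ for every $n$.*

*Proof.* See Appendix A.

The first case includes any fixed neural architecture with continuous activations, a sigmoid output, and bounded weights and inputs. The second includes threshold classifiers on an interval, although they have only one parameter.

### 5.2 Logistic Regression

Unconstrained logistic regression does not have bounded confidence, and Theorem 4 rules out a bound independent of $n$. Nevertheless, almost all of the data can be kept, even when the audit covers every query.

**Theorem 8.** *Fix $d\ge1$ and $\lambda,\epsilon>0$. Every $n$-record dataset for logistic regression in $\mathbb R^d$ has a subset $S$ such that $\mathrm{DTP}_S(t)\le\epsilon$ for all $t\in S$ and*

$$|T\setminus S|=O_{d,\lambda,\epsilon}\big(n^{1-6^{-(d+1)}}\big).$$

*Proof.* See Appendix A.

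The proof has two stages. Random prices first make the objective steep in every direction in which many records pull. We then delete risky records that pull in the other directions, and show that this process ends before it can undo the first stage.

## 6 Related Work

The closest works are the deletion experiments in [1] and [2]. To our knowledge, no earlier result bounds the deletions needed to pass a leave-one-out audit for general penalized learners, or characterizes when that number is bounded.

Dunagan and Vempala [4] show how to remove outliers so that no remaining point dominates the second moment in any direction. Brown et al. [5] filter by leverage and residual to stabilize least squares. For these quadratic problems, the geometry of the features controls curvature. This fails for the learners considered here: the example in Section 3.1 has no outliers at all.

The strong convexity argument in Proposition 1 is that of Bousquet and Elisseeff [6]. It also gives DTP at most $1/\lambda$ without any deletions. Our results reach any target with $\lambda$ held fixed.

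Several ingredients come from other areas. With a single common price, the objective $\Psi$ is that of self-paced learning [7], a form of trimmed loss minimization. Perturbing weights to separate an optimum from its competitors is the idea of the isolation lemma [8]. Uniform random thresholds are used to detect differences in one-bit sensing [9]. The binning argument in Theorem 6 follows [3], and its pruning step is analogous to [4]. The Ramsey argument in Theorem 7 is a real-valued analogue of the reduction of eluder sequences to stars and thresholds by Li et al. [10].

## 7 Discussion

***Meaning of the Guarantee.*** As in [1], the audit treats the retained set as the training set and does not rerun the selection. The selection depends on the data, so passing the audit does not make the whole procedure differentially private. Our lower bounds hold however the subset is chosen.

***Computation.*** All results assume exact training. Theorem 3 uses the learner as a black box and also evaluates losses and penalties. Theorems 6 and 8 are existence results.

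## 8 Open Questions

***Logistic Regression with Distinct Records.*** In fixed dimension, we do not close the gap between $\sqrt n$ and the bound of Theorem 8. We also do not know whether $o(n)$ deletions suffice whenever $d=o(n)$.

***Dependence on the Class.*** We have no lower bound matching the cubic dependence in Theorem 6.

## 9 Conclusions

The failure of repeated deletion does not imply that a dataset has no large safe subset. On categorical data, priced search controls every gap at a worst-case optimal cost, and for logistic regression this controls full DTP. For classes with bounded confidence, total boundedness in the DTP distance separates a constant number of deletions from the loss of the entire dataset.

## A Proofs

### Proof of Proposition 1

Let $h=\mathcal A(S)$ and $g=\mathcal A(S\setminus t)$. Then

$$\mathrm{gap}_S(t)=[F_S(g)-F_S(h)]+[F_{S\setminus t}(h)-F_{S\setminus t}(g)].\tag{1}$$

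Both brackets are nonnegative. The rest of the first claim follows from the definitions.

For $p,q\in[\eta,1-\eta]$, we have $|\ln(1-p)-\ln(1-q)|\le|p-q|/\eta\le|\ln p-\ln q|/\eta$. This gives the second claim.

In logistic regression, every log-probability is 1-Lipschitz in $\theta$. By strong convexity, each bracket in (1) is at least $\frac\lambda2\|\theta_S-\theta_{S\setminus t}\|^2$. ∎

### Proof of Lemma 2

Comparing terms record by record gives

$$F_S(g)+\sum_{i\in T_0\setminus S}\tau_i=J(g)+C_S(g).\tag{2}$$

For $S_g=\{i:\ell_i(g)\le\tau_i\}$ we have $C_{S_g}(g)=0$, so $\Psi(S_g)\le J(g)$. Each update therefore lowers $\Psi$ by more than $\kappa$. Initially $\Psi=L(T_0)$, and $\Psi$ is always at least the total deleted price. This proves the first two claims.

At termination, every model $g$ from step 2 satisfies $J(g)\ge\Psi(S)-\kappa$. By (2), $C_S(g)\le F_S(g)-L(S)+\kappa$. The difference $F_S(g)-L(S)$ is zero for $g=\mathcal A(S)$, and by (1) it is at most $\mathrm{gap}_S(t)$ for $g=\mathcal A(S\setminus t)$.

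For a global minimizer, $J(g)\ge\Psi(S_g)\ge\Psi(S)$ for all $g$, and (2) gives the last claim. ∎

### Proof of Theorem 3

Let $\kappa=\gamma/5$. Form $T_0$ by deleting the records that occur only once. Since losses are nonnegative, $L(T_0)\le L(T)$.

Split the copies of each remaining record into groups of two, allowing the last group to have three. Give each member of the $j$-th group the price $j\kappa$, and run Algorithm 1. An update keeps or deletes whole groups, and the deleted groups of each record form an initial segment. Each execution of step 2 needs at most $P+1$ trainings.

*Gaps.* Let $t\in S$ and $a=\ell_t(\mathcal A(S))$. Let $j$ be the first retained group of copies of $t$. If $j>1$, group $j-1$ is deleted, so $(j-1)\kappa-a\le C_S(\mathcal A(S))\le\kappa$. Thus $j\kappa\le a+2\kappa$, which also holds for $j=1$.

Under $\mathcal A(S\setminus t)$, each member of group $j$ has loss $a+\mathrm{gap}_S(t)$. The group has at least two members, so

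$$2(\mathrm{gap}_S(t)-2\kappa)\le C_S(\mathcal A(S\setminus t))\le\mathrm{gap}_S(t)+\kappa.$$

Hence $\mathrm{gap}_S(t)\le5\kappa=\gamma$.

*Deletions.* Suppose the $r$-th distinct record loses $j_r$ groups. It then loses at most $2j_r+1$ copies, a bound that also covers singletons. The deleted groups cost at least $\kappa j_r(j_r+1)$. Lemma 2 gives $\sum_rj_r^2\le L(T)/\kappa$, and Cauchy–Schwarz gives

$$|T\setminus S|\le P+2\sqrt{P\,L(T)/\kappa}.$$

If losses are at most $B$, every deleted group has price below $B$, so $j_r\le B/\kappa$. ∎

### Proof of Theorem 4

Put $M=\sqrt{N/\lambda}\ge1$ and $k=\lfloor\lambda M/10\rfloor$. The assumptions give $\sqrt{\lambda N}/20\le k\le N/10$.

For each coordinate vector $e_j$, include $N$ copies of $(e_j/M,1)$ and $k$ copies of $(e_j,0)$. Then $n=d(N+k)$ and $dk\ge\sqrt{\lambda nP}/30$. The objective separates over coordinates.

After fewer than $dk$ deletions, some coordinate has lost fewer than $k$ records. It retains $N'\ge N/2$ records labeled 1 and $k'\ge1$ records labeled 0. Write $\varphi(s)=\ln(1+e^s)$, and for $0\le m\le k$ let

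$$f_m(s)=N'\varphi(-s/M)+m\varphi(s)+\tfrac\lambda2s^2.$$

Since $N/M=\lambda M$,

$$f_m'(M/10)\le\lambda M\left(-\tfrac12\sigma(-0.1)+0.2\right)<0.$$

The minimizer $s_m$ of $f_m$ therefore exceeds $M/10$. On $[M/10,\infty)$,

$$f_m''\le\lambda\left(\tfrac14+\tfrac M{10}e^{-M/10}+1\right)<2\lambda.$$

Now $f'_{k'-1}(s_{k'})=-\sigma(s_{k'})\le-\frac12$, so $s_{k'-1}-s_{k'}\ge1/(4\lambda)$. Since $\varphi'\ge\frac12$ on positive arguments, a remaining record labeled 0 has gap $\varphi(s_{k'-1})-\varphi(s_{k'})\ge1/(8\lambda)$. ∎

### Facts about Random Prices

Define

$$w(\tau;a,b)=\big(\min\{\tau-\min(a,b),\ \max(a,b)-\tau\}\big)_+ .$$

This lies in $[0,|a-b|/2]$. It changes by at most $\alpha$ when $a$ and $b$ each change by at most $\alpha$. If $a,b\in[0,\mu]$ and $\tau$ is uniform on $[0,\mu]$, its mean is $(a-b)^2/(4\mu)$.

For all $S,h,g$,

$$\sum_{i\in T_0}w(\tau_i;\ell_i(h),\ell_i(g))\le C_S(h)+C_S(g).\tag{3}$$

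To see this, use $w\le(\max(a,b)-\tau)_+$ for $i\in S$, and $w\le(\tau-\min(a,b))_+$ otherwise.

Finally, a sum $X$ of independent variables in $[0,b]$ satisfies

$$\Pr\big[X\le\tfrac12\mathbb EX-bs\big]\le e^{-s}.\tag{4}$$

Indeed, $e^{-u}\le1-u/2$ on $[0,1]$ gives $\mathbb Ee^{-X/b}\le e^{-\mathbb EX/(2b)}$, and Markov's inequality applies.

### Proof of Theorem 6

For a pair of models $h,g$, write $\delta_i=\ell_i(g)-\ell_i(h)$. Let $E=E(\gamma)$.

*A net.* Extend an $\alpha$-independent sequence of records until no possible record can be appended. Its length is at most $E(\alpha)$. Two models whose loss vectors on this sequence are within Euclidean distance $\alpha$ satisfy $\mathrm{dist}\le\alpha$. Partitioning the loss vectors into cubes of side $\alpha/\sqrt{E(\alpha)}$ gives an $\alpha$-net of $\mathcal H$ of size

$$Q\le\big(1+B\sqrt{E(\alpha)}/\alpha\big)^{E(\alpha)}.$$

Set $s=1+2\ln Q$ and $q=\lceil64(B/\gamma)^2(s+4)\rceil$.

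*The records to be priced.* Extract $q(E+1)$ disjoint layers from $T$. Each layer is a $\gamma$-independent sequence, possibly empty, that cannot be extended by any unused record. Their union $U$ has at most $2qE^2$ records.

Start with $R=U$. While some $t\in R$ and some pair of models satisfy $|\delta_t|>\gamma$ and $\sum_{i\in R}\delta_i^2\le q\gamma^2$, discard $t$ from $R$.

At most $qE$ records are discarded. To prove this, place them into $q$ bins in reverse order of removal. For the pair that witnessed the removal of $t$, the records already placed have $\sum\delta_i^2\le q\gamma^2$. Some bin therefore has sum at most $\gamma^2$, and we append $t$ to it. Every bin is then a $\gamma$-independent sequence, of length at most $E$.

Let $T_0$ be $T$ without the discarded records. For every pair of models and every $t\in T_0$,

$$|\delta_t|>\gamma\quad\Longrightarrow\quad\sum_{i\in R}\delta_i^2>q\gamma^2.\tag{5}$$

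For $t\in R$, this is the stopping condition. A record $t\notin U$ is not $\gamma$-independent of any layer, so every layer contributes more than $\gamma^2$. At least $q$ layers remain intact in $R$, which proves (5).

*Prices.* Give the records of $R$ independent uniform prices in $[0,B]$. Give all other records of $T_0$ infinite price. Let $X(h,g)$ denote the left side of (3). By (4) and a union bound, we can fix prices such that $X\ge\frac12\mathbb EX-Bs$ for all $Q^2$ pairs in the net.

Suppose $h,g$ satisfy the conclusion of (5). Their net approximations have a loss difference on $R$ of Euclidean norm at least

$$\sqrt q\,\gamma-2\alpha\sqrt{|R|}\ge\sqrt q\,\gamma/2.$$

For this net pair, $\mathbb EX\ge q\gamma^2/(16B)$. Returning to $h,g$ loses at most $\alpha|R|\le q\gamma^2/(64B)$. Thus

$$X(h,g)\ge\frac{q\gamma^2}{32B}-Bs-\frac{q\gamma^2}{64B}\ge4B.\tag{6}$$

*Conclusion.* Run Algorithm 1 with $\kappa=B$. For $t\in S$, Lemma 2 and (3) give

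$$X(\mathcal A(S),\mathcal A(S\setminus t))\le\mathrm{gap}_S(t)+2B\le3B.$$

By (5) and (6), $\mathrm{gap}_S(t)\le\gamma$. Every deleted record belongs to $U$, so there are at most $2qE^2$ deletions. Substituting for $q$ and using $E\le E(\alpha)$ gives the stated bound. ∎

### Proof of Theorem 7

*Part 1.* By Theorem 6 and Proposition 1, it suffices to show that $E(\alpha)$ is finite for every $\alpha>0$.

Take a finite $\alpha/16$-net of $\mathcal H$. Partition all records into finitely many cells according to their losses on the net, using cubes of side $\alpha/8$. Within a cell, the losses of any model differ by at most $\alpha/4$. The values $\delta_i$ for any pair therefore differ by at most $\alpha/2$.

Let $\alpha'\ge\alpha$. If $|\delta_t|>\alpha'$, four predecessors in the cell of $t$ would contribute more than $\alpha'^2$ to $\sum\delta_i^2$. So an $\alpha'$-independent sequence has at most four records per cell.

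*Part 2.* Write $h(\mathbf x)=p_h(1\mid\mathbf x)$. Under bounded confidence, $\mathrm{dist}$ is within constant factors of the uniform distance between these functions. Hence $\mathcal H$ contains an infinite family whose pairwise uniform distances exceed some $\gamma>0$.

Given $\mathbf x_1,\dots,\mathbf x_{i-1}$, the pigeonhole principle provides two members $h_i,g_i$ of this family that agree within $1/i$ on those points. Choose $\mathbf x_i$ at which they differ by more than $\gamma$.

Apply the infinite Ramsey theorem to successively finer partitions of $[0,1]$ and diagonalize. Along the resulting subsequence, as $\min(i,j)\to\infty$,

$$h_i(\mathbf x_j)\to\begin{cases}a&j<i,\\ b&j=i,\\ c&j>i,\end{cases}$$

and the $g_i$ have corresponding limits $a,b',c'$. Since $|b-b'|\ge\gamma$, we may exchange the two sequences if necessary so that $b\ne a$.

Reindex the subsequence, fix $n$, and let $N$ be large. We choose models $f_0,\dots,f_n$ and records $1,\dots,n$ as follows.

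- If $a\ne c$, let $f_i=h_{N+2i+1}$, and give record $j$ the features $\mathbf x_{N+2j}$. Use the label for which prediction $a$ has smaller loss than $c$. Then $\ell_j(f_i)=A+\omega\,\mathbf 1[j>i]+o(1)$.
- If $a=c$, let $f_i=h_{N+i}$, and give record $j$ the features $\mathbf x_{N+j}$. Use the label for which $b$ has smaller loss than $a$. Then $\ell_j(f_i)=A+\omega\,\mathbf 1[j\ne i]+o(1)$.

In both cases, $A$ and $\omega>0$ do not depend on $n$, and the errors vanish as $N\to\infty$. The $f_i$ are distinct for large $N$. Set $\mathrm{pen}(f_i)=i\omega/(2n)$, and give every other model infinite penalty.

Without the error terms, the unique minimizer on a nonempty set $S$ is $f_{\max S}$ in the first case and $f_{\min S}$ in the second. On the empty set it is $f_0$. These are finitely many strict inequalities, so they persist for large $N$.

The record $\max S$, respectively $\min S$, then has gap greater than $\omega/2$. Every nonempty subset fails at $\epsilon=\omega/2$. ∎

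### Proof of Theorem 8

Constants may depend on $d,\lambda,\epsilon$, and we may assume that $n$ is large. Write $\ell_i(\theta)=\varphi(z_i\cdot\theta)$, where $\varphi(s)=\ln(1+e^s)$ and $z_i=(1-2y^{(i)})\mathbf x^{(i)}$. Set $\mu=n^{1/(3\cdot6^d)}$ and $\bar\ell_i=\min(\ell_i,\mu)$.

*Step 1: prices.* Take $T_0=T$ with independent uniform prices in $[0,\mu]$. By Markov's inequality, with probability at least $2/3$, at most $3n/\sqrt\mu$ prices are below $\sqrt\mu$.

Consider pairs $(\theta,v)$ with $\|\theta\|\le\sqrt{2n/\lambda}$ and $\|v\|\le1$. They have a $1/n$-net of size $n^{O(1)}$. Applying (4) with $b=1$ on this net shows that, with probability at least $2/3$,

$$\sum_{i\in T}w\big(\tau_i;\bar\ell_i(\theta),\bar\ell_i(\theta+v)\big)\ge\frac1{8\mu}\sum_{i\in T}\big(\bar\ell_i(\theta+v)-\bar\ell_i(\theta)\big)^2-O(\log n).\tag{7}$$

This extends to all such pairs, since moving to a net point changes each side by $O(1)$. Fix prices with both properties.

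Let $S$ minimize $\Psi$ globally, and put $\theta^*=\theta_S$. Since $\Psi(S)\le L(T)\le n$, we have $\|\theta^*\|\le\sqrt{2n/\lambda}$. At most $n/\sqrt\mu$ deleted records have price at least $\sqrt\mu$, so $|T\setminus S|\le4n/\sqrt\mu$. Lemma 2 gives

$$C_S(\theta^*+v)\le\Gamma(v):=F_S(\theta^*+v)-F_S(\theta^*).$$

In particular, $C_S(\theta^*)=0$, so $\ell_i(\theta^*)\le\mu$ on $S$.

*Step 2: growth of the objective.* Let $a_i=\sigma(z_i\cdot\theta^*)$ and $G=\sum_{i\in S}a_iz_iz_i^\top$. We claim that

$$v^\top Gv=O\big(\mu(\Gamma(v)+\log n)\big)\qquad(\|v\|\le1).\tag{8}$$

For $i\in S$, write

$$\delta_i=\ell_i(\theta^*+v)-\ell_i(\theta^*)=\bar\delta_i+o_i,$$

where $\bar\delta_i$ is the change in $\bar\ell_i$ and $o_i=(\ell_i(\theta^*+v)-\mu)_+\le1$. We have $\sum_{i\in S}o_i\le C_S(\theta^*+v)\le\Gamma(v)$.

Clipping losses at $\mu$ cannot increase $w$. So (3) and (7) give $\sum_{i\in S}\bar\delta_i^2=O(\mu(\Gamma(v)+\log n))$. Since $\delta_i^2\le2\bar\delta_i^2+2o_i$, the same bound holds for $\sum_{i\in S}\delta_i^2$.

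If $a_i>\frac12$, then $\varphi'\ge\sigma(-1)>\frac14$ between $z_i\cdot\theta^*$ and $z_i\cdot(\theta^*+v)$. Hence $a_i(z_i\cdot v)^2\le16\delta_i^2$.

If $a_i\le\frac12$, then $\varphi''\ge a_i/(2e)$ on that interval, because $|(\ln\varphi'')'|\le1$. Taylor's formula at the minimizer $\theta^*$ gives

$$\sum_{i\in S:\,a_i\le1/2}a_i(z_i\cdot v)^2\le4e\,\Gamma(v).$$

Adding the two cases proves (8).

*Step 3: splitting the directions.* Among the $d+1$ intervals $(\mu^{6^j},\mu^{6^{j+1}}]$, $0\le j\le d$, one contains no eigenvalue of $G$. Write it as $(K,K^6]$, so that $\mu\le K\le n^{1/3}$. Let $\Pi$ project onto the eigenvectors with eigenvalue at most $K$, and let $\Pi^\perp=I-\Pi$. Define

$$U=\{i\in S:\|\Pi z_i\|\ge\lambda\epsilon/2\}.$$

Since $\sum_{i\in S}a_i\|\Pi z_i\|^2\le dK$, we have $\sum_{i\in U}a_i=O(K)$.

Also $\ell_i(\theta^*)\le2\mu a_i$ on $S$. For $a_i>\frac12$ this follows from $\ell_i(\theta^*)\le\mu$, and otherwise from $-\ln(1-a_i)\le2a_i$. Thus $\sum_{i\in U}\ell_i(\theta^*)=O(K^2)$.

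For every $S'$ with $S\setminus U\subseteq S'\subseteq S$, we have $\|\nabla F_{S'}(\theta^*)\|\le\sum_{i\in U}a_i=O(K)$. Strong convexity gives

$$L(S')\ge F_{S'}(\theta^*)-\frac{\|\nabla F_{S'}(\theta^*)\|^2}{2\lambda}\ge L(S)-O(K^2).\tag{9}$$

*Step 4: records in $U$.* Starting from $S'=S$, repeatedly delete any $t\in U\cap S'$ with $\|\theta_{S'\setminus t}-\theta_{S'}\|>\epsilon$. By nonnegativity of the loss and strong convexity, each deletion lowers $L$ by at least $\lambda\epsilon^2/2$. By (9), the process stops after $k=O(K^2)$ deletions. Every remaining record of $U$ then has DTP at most $\epsilon$.

*Step 5: the other records.* Fix $t\in S'\setminus U$. Let $S''$ be either $S'$ or $S'\setminus t$, and put $\Delta=\theta_{S''}-\theta^*$. The gradient bound and strong convexity give $\|\Delta\|\le r$, where $1\le r=O(K)$.

The set $S''$ omits at most $k+1$ records of $S$, and $F_{S''}(\theta_{S''})\le F_{S''}(\theta^*)$. Since losses are 1-Lipschitz, $\Gamma(\Delta)\le(k+1)r$. Convexity then gives $\Gamma(\Delta/r)\le k+1$. By (8),

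$$K^6\|\Pi^\perp\Delta\|^2/r^2=O\big(\mu(k+1+\log n)\big)=O(K^3).$$

Hence $\|\Pi^\perp\Delta\|=O(K^{-1/2})$ for both choices of $S''$. The vector $u=\theta_{S'\setminus t}-\theta_{S'}$ therefore satisfies $\|\Pi^\perp u\|=O(K^{-1/2})$. By Proposition 1 and $t\notin U$,

$$\lambda\|u\|^2\le\mathrm{gap}_{S'}(t)\le|z_t\cdot u|\le\frac{\lambda\epsilon}2\|u\|+O(K^{-1/2}).$$

If $\|u\|>\epsilon$, this implies $\lambda\epsilon^2/2=O(K^{-1/2})$, which is false for large $n$ because $K\ge\mu$. So every record of $S'$ has DTP at most $\epsilon$.

The total number of deletions is at most

$$\frac{4n}{\sqrt\mu}+O(K^2)=4n^{1-6^{-(d+1)}}+O(n^{2/3}).\qquad∎$$
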